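\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\texttt{PopComp}}
\renewcommand{\paragraph}[1]{\vspace{.4em}\noindent\textbf{#1}}

\title{\textbf{A Short Analysis of Comparison Dynamics\\ in Population Protocols}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the comparison problem, a population of $n$ randomly interacting agents must find out which of two fixed \emph{baseline} states, $X_0$ or $Y_0$, is more common. Alistarh, T\"opfer and Uzna\'nski showed that a protocol with $O(\log n)$ states spreads a constant-factor advantage to the rest of the population, up to an arbitrarily small loss. The guarantee holds with high probability at any given moment after $O(\log n)$ parallel time, from any initial configuration. It needs both baseline counts, and the number of remaining agents, to be at least a large constant times $\log n$.

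We give a short, self-contained proof of this theorem. Once the schedule is revealed with the two baseline states merged, the number of agents holding an opinion is a weighted sum of independent coin flips. Up to a chosen level, the weights obey a deterministic bound, so Hoeffding's inequality applies. The proof needs no martingale concentration inequality and no estimate for an opinion's count at any individual level.
\end{abstract}

\section{Introduction}

A population protocol~\cite{AADFP06} runs on $n$ anonymous agents, which change state when they meet in random pairs. Two well-studied tasks in this model are \emph{approximate majority}~\cite{AAE08}, where the agents choose between two widespread opinions, and \emph{detection}~\cite{ADK17,DK18}, where they determine whether a possibly rare state is present.

\paragraph{The Comparison Problem.}
Alistarh, T\"opfer and Uzna\'nski~\cite{ATU21} introduced a common generalization. Some agents are fixed in the baseline states $X_0$ and $Y_0$. The others, which we call \emph{workers}, should learn which of the two has the larger count. In their protocol, \alg{}, a worker stores an opinion and a \emph{level}, which is the length of the chain of interactions that brought the opinion from a baseline agent. The lower level wins each interaction. Their main theorem says that a ratio $C_2$ between the baseline counts produces any fixed smaller ratio $C_3>1$ among the workers, provided that the counts are at least $C_1\log n$.

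\paragraph{Contribution.}
We give a simpler proof of this theorem, for the same protocol, with logarithmic baseline counts, arbitrary initial states, and $O(\log n)$ parallel time. The proof in~\cite{ATU21} assumes that all but $O(n/(\log\log n)^2)$ agents are workers. Ours needs only $C_1\log n$ workers, and we show that $o(\log n)$ workers do not suffice.

\paragraph{Analysis.}
The original proof bounds the level counts from above and below, first with the opinions merged and then for each opinion, while tracking the accumulated errors. It rests on a new Bernstein-type theorem, itself proved in $\Theta(\log\log n)$ rounds. This gives parallel time $O(\log^2 n\log\log n)$, which two couplings then reduce to $O(\log n)$.

Our starting point is that \emph{opinions have no effect on who copies from whom}. Each meeting of a worker with a baseline agent founds a family of workers that inherit its opinion. Given the families, their opinions are independent. A family at most doubles from one level to the next, so it has at most $2^{d-1}$ members at levels up to $d$. Hence, if $2^d$ is small enough, Hoeffding's inequality shows that the workers at these levels are split in nearly the right proportions.

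Two facts remain, each proved by a one-step calculation. In the stationary distribution, almost all workers have level at most $d$. Also, two executions with the same schedule soon coincide, which lets us prove each claim from the initial configuration that suits it best.

\paragraph{Extensions.}
Section~\ref{sec:ext} uses the same lemmas to handle gaps that vanish with $n$. The main proof does not depend on it. We do not revisit the output boosting, time--space trade-offs, or leaks that are also treated in~\cite{ATU21}.

\paragraph{Related Work.}
The closest work is~\cite{ATU21}, which contains the only other proof of the theorem that we know. With its opinions merged, \alg{} is the detection protocol of Alistarh, Dudek, Kosowski, Soloveichik and Uzna\'nski~\cite{ADK17}. We borrow their steady-state recursion for the levels. Our Lemma~\ref{lem:couple} is a compact form of their potential and coupling argument, which is also used in~\cite[Section~4.4]{ATU21}. Different protocols for comparing fixed inputs were given by Amir, Aspnes and Lazarsfeld~\cite{AAL20}, from whom we take the term ``worker'', and by Berenbrink, Biermeier, Hahn and Kaaser~\cite{BBHK22}.

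Our tools are classical. Tracing an opinion back to its origin is standard for the voter model~\cite{HL75}, including with stubborn agents~\cite{ACFO13}. The bound on family sizes is Kraft's inequality~\cite{Kra49}, and similar weights $2^{-i}$ appear in exact majority protocols~\cite{DEG21}. Tail bounds from the drift of an exponential go back at least to Hajek~\cite{Haj82}. Our contribution is the reduction of comparison to a one-sided detection bound, together with a short proof of that bound.

\section{System Model and Problem Statement}

\paragraph{Population Protocols.}
There are $n\ge2$ agents, and a \emph{configuration} lists the state of each. In every \emph{step}, a uniformly random pair of distinct agents interacts, independently of the past. Thus a given agent participates with probability $2/n$. The sequence of pairs is the \emph{schedule}, and $t$ steps take \emph{parallel time} $t/n$.

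\paragraph{The Comparison Problem.}
We write $|Z|$ for the number of agents in state $Z$. The $k=|X_0|+|Y_0|$ baseline agents never change state. The $w=n-k$ workers start in arbitrary non-baseline states. We assume $k,w\ge1$. The goal is for the workers' opinions to reflect the proportion $\alpha=|X_0|/k$.

\section{The \alg{} Algorithm}

\subsection{The Baseline Algorithm}

\paragraph{Algorithm Description.}
For a parameter $s$, the worker states are $X_1,\dots,X_s$, $Y_1,\dots,Y_s$, and a neutral state $N$. States $X_i$ and $Y_i$ have \emph{level} $i$ and \emph{opinion} $X$ and $Y$, respectively. State $N$ has level $s+1$ and no opinion. Let $\ell(u)$ be the level of agent $u$. The transition table of~\cite{ATU21} amounts to one rule, which the participating workers apply simultaneously.

\begin{quote}
When a worker $u$ meets an agent $v$, the \emph{parent} of $u$ is $v$ if $\ell(v)<\ell(u)$, and is $u$ itself otherwise. If the parent has level $j<s$, then $u$ takes the parent's opinion and level $j+1$. Otherwise, $u$ becomes neutral.
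\end{quote}

\noindent For example, $X_i+Y_j\to X_{i+1}+X_{i+1}$ for $1\le i<j\le s$, and $X_i+Y_i\to X_{i+1}+Y_{i+1}$ for $1\le i<s$.

\paragraph{Guarantees.}
Throughout, we assume $s\ge\log_2 n$, fix $c\ge1$, and set
\[
T=n\bigl(2s+(c+2)\ln n\bigr),\qquad P_X=\sum_{i=1}^s|X_i|,\qquad P_Y=\sum_{i=1}^s|Y_i|.
\]
For $s=O(\log n)$, which includes the choice $s=\log_2 n+\Theta(\log\log n)$ of~\cite{ATU21}, $T$ steps take parallel time $O(\log n)$.

\begin{theorem}[cf.\ {\cite[Theorem~1]{ATU21}}]\label{th:main}
For all constants $C_2>C_3>1$ and $c\ge1$ there is a constant $C_1$ with the following property. Suppose that $|X_0|,|Y_0|,w\ge C_1\ln n$ and $|X_0|\ge C_2|Y_0|$. Then, from any initial configuration and for each $t\ge T$, with probability at least $1-n^{-c}$ the configuration after $t$ steps satisfies $P_X>0$ and $P_X\ge C_3P_Y$.
\end{theorem}

\subsection{Discussion}

\paragraph{Stabilization.}
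Increasing $c$ and taking a union bound extends the guarantee to all steps of any window of polynomial length after time $T$. It cannot hold forever, since the workers will eventually all meet $Y_0$ agents in succession.

\paragraph{The Number of Workers.}
The condition on $w$ does not appear in Theorem~1 of~\cite{ATU21}, but the version proved there (Theorem~4) assumes the much stronger $k=O(n/(\log\log n)^2)$. Some such condition is necessary. Suppose that $|Y_0|=\Omega(n)$ and $w=o(\log n)$, and read the schedule backwards from step $t\ge T$. If $j$ workers have not yet appeared, then at most $jn$ pairs contain one of them, and $j|Y_0|$ of these pairs contain a $Y_0$ agent. So, with probability at least $(|Y_0|/n)^w-we^{-2t/n}=n^{-o(1)}$, every worker last met a $Y_0$ agent, and $P_X=0$.

If the baseline agents are included in the two sums, the condition on $w$ can be dropped. When $w\ge C_1\ln n$, Theorem~\ref{th:main} applies. Otherwise, a larger constant in the lower bound on $|Y_0|$ ensures $w\le(C_2/C_3-1)|Y_0|$, and then $|X_0|\ge C_3(|Y_0|+w)$ always holds.

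\section{Analysis of the Baseline Algorithm}

We show that (i) in the stationary distribution, most workers have low level, (ii) from a neutral start, the low-level workers hold the two opinions in the right proportions, and (iii) the start is soon forgotten.

\paragraph{Notation.}
Let $q=w/n$ and $z^+=\max(z,0)$. Let $r_i$ be the fraction of \emph{workers} with level at most $i$, so that $r_0=0$. Let $p_i$ be the fraction of workers with level at most $i$ and opinion $X$.

\subsection{Step One: Detection}

The expected evolution of the levels is governed by
\[
f(r)=1-q(1-r)^2 .
\]
This function maps $[0,1]$ to itself, and is increasing, concave and $2$-Lipschitz there. We compare $r_i$ with a slightly discounted iterate of $f$. For a parameter $\theta>0$, define
\[
\theta_i=\theta/2^{i},\qquad \rho_0=0,\qquad \rho_i=e^{-2\theta_i}f(\rho_{i-1}).
\]

\begin{observation}\label{obs:rho}
For all $i\ge0$, we have $1-\rho_i\le q^{2^i-1}+2\theta$.
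\end{observation}

\begin{proof}
The undiscounted iterates of $f$ from $0$ are $1-q^{2^i-1}$. Concavity and $f(0)\ge0$ give $f(\gamma r)\ge\gamma f(r)$ for $\gamma\in[0,1]$. By induction, $\rho_i\ge e^{-2(\theta_1+\dots+\theta_i)}(1-q^{2^i-1})$, and the first factor is at least $1-2\theta$.
\end{proof}

With the baseline agents fixed, the configurations form a finite Markov chain, which therefore has a stationary distribution $\pi$.

\begin{lemma}\label{lem:detect}
Under $\pi$, for $0\le i\le s$ and $\delta>0$, we have $\Pr[r_i\le\rho_i-\delta]\le(i+1)e^{-\theta_i\delta w}$.
\end{lemma}

\begin{proof}
Let $D_i=\theta_iw(\rho_i-r_i)$. By Markov's inequality, it suffices to show $\E e^{D_i}\le i+1$. We use induction on $i$, starting from $D_0=0$.

Let $i\ge1$, and take one step from a configuration drawn from $\pi$. Let $A$ and $B$ count the participating workers with level at most $i$ before and after the step, respectively. The step adds $\theta_i(A-B)$ to $D_i$. On average $2q$ workers participate. A participant ends above level $i$ only if both participants had level at least $i$, which has probability at most $q^2(1-r_{i-1})^2$. So, given the configuration,
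\[
\E A=2q\,r_i\qquad\text{and}\qquad \E B\ge 2q-2q^2(1-r_{i-1})^2=2q\,f(r_{i-1}).
\]
For $A,B\in[0,2]$ we have
\[
e^{\theta_i(A-B)}-1\le\tfrac12\bigl(e^{2\theta_i}-1\bigr)\bigl(A-e^{-2\theta_i}B\bigr),
\]
because the left side is convex, the right side is linear, and the inequality holds at the four corners of the square. By stationarity, the step leaves $\E e^{D_i}$ unchanged. Hence
\begin{equation}\label{eq:drift}
0=\E\Bigl[e^{D_i}\bigl(e^{\theta_i(A-B)}-1\bigr)\Bigr]\le q\bigl(e^{2\theta_i}-1\bigr)\,\E\Bigl[e^{D_i}\bigl(r_i-e^{-2\theta_i}f(r_{i-1})\bigr)\Bigr].
\end{equation}
Since $f$ is increasing and $2$-Lipschitz, and $2\theta_i=\theta_{i-1}$,
\[
\theta_iw\bigl(r_i-e^{-2\theta_i}f(r_{i-1})\bigr)=\theta_iwe^{-2\theta_i}\bigl(f(\rho_{i-1})-f(r_{i-1})\bigr)-D_i\le D_{i-1}^+-D_i .
\]
Substituting into~\eqref{eq:drift} and using $e^x(y-x)\le e^y-e^x$, we obtain
\[
0\le\E\bigl[e^{D_i}(D_{i-1}^+-D_i)\bigr]\le\E e^{D_{i-1}^+}-\E e^{D_i}\le1+\E e^{D_{i-1}}-\E e^{D_i}.\qedhere
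\]
\end{proof}

\subsection{Step Two: Comparison}

We use Hoeffding's inequality~\cite{Hoe63}: for independent random variables $\xi_\tau\in[0,1]$, constants $W_\tau$, and $z>0$,
\[
\Pr\Bigl[\Bigl|\sum_\tau W_\tau(\xi_\tau-\E\xi_\tau)\Bigr|\ge z\Bigr]\le2\exp\Bigl(-2z^2\Big/\sum_\tau W_\tau^2\Bigr),
\]
where the bound is read as $0$ if all $W_\tau$ vanish.

\begin{lemma}\label{lem:compare}
Suppose that all workers start in $N$. After any fixed number of steps, for $1\le d\le s$ and $\delta>0$, we have $\Pr[|p_d-\alpha r_d|\ge\delta]\le2e^{-4\delta^2w/2^d}$.
\end{lemma}

\begin{proof}
Condition on the set of participating \emph{workers} at every step, and call this information the \emph{skeleton}. A step $\tau$ with exactly one worker is a \emph{reset}. Let $\xi_\tau=1$ if that worker's partner is in state $X_0$, and $\xi_\tau=0$ otherwise. Given the skeleton, these partners are independent and uniform among the baseline agents. So the $\xi_\tau$ are independent, with mean $\alpha$.

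Give every non-neutral worker a label. At a reset $\tau$, the worker receives label $\tau$. When two workers meet, each one that ends non-neutral takes its parent's label. The choice of parent depends only on levels, so the skeleton determines all levels and labels. A worker with label $\tau$ has opinion $X$ exactly when $\xi_\tau=1$.

For every reset $\tau$, at all times,
\begin{equation}\label{eq:kraft}
\sum_{u\text{ with label }\tau}2^{-\ell(u)}\le\tfrac12 .
\end{equation}
Indeed, the sum equals $1/2$ when the label is created. Afterwards it cannot grow: a participant of level $j$ gives up its own term, and passes its label to at most two workers, each of level $j+1$.

Let $W_\tau$ be the final number of workers with label $\tau$ and level at most $d$. Then $\sum_\tau W_\tau=wr_d$ and $\sum_\tau W_\tau\xi_\tau=wp_d$. With $V=\sum_\tau W_\tau^2$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
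\Pr\bigl[|p_d-\alpha r_d|\ge\delta\bigm|\text{skeleton}\bigr]\le2e^{-2\delta^2w^2/V}.
\end{equation}
By~\eqref{eq:kraft}, every $W_\tau$ is at most $2^{d-1}$, so $V\le2^{d-1}w$.
\end{proof}

\subsection{Step Three: Convergence from Any Configuration}

\begin{lemma}\label{lem:couple}
Consider two executions with the same baseline agents and the same schedule, from any two initial configurations. For each $t\ge T$, their configurations after $t$ steps differ with probability at most $n^{-c-1}$.
\end{lemma}

\begin{proof}
Give an agent weight $0$ if its two states agree. Otherwise give it weight $4^{-j}$, where $j\le s$ is the smaller of its two levels. Let $\Phi_t$ be the total weight after $t$ steps.

Suppose that a participant $u$ has weight $4^{-j}$ after a step. Then its parent had level $j-1$ in one of the executions. We claim that some participant had weight at least $4^{-(j-1)}$ before the step. If not, any participant with level at most $j-1$ in either execution had the same state in both. But then $u$ had the same parent, in the same state, in both executions, and its new weight would be $0$.

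So each of the two new weights is at most a quarter of the larger old weight, and the participants lose at least half of their total weight. Each agent participates with probability $2/n$, so $\E\Phi_{t+1}\le(1-1/n)\,\E\Phi_t$. We have $\Phi_0\le n$, and any disagreement forces $\Phi_t\ge4^{-s}$. By Markov's inequality, the probability of a disagreement is at most $4^sne^{-t/n}\le n^{-c-1}$.
\end{proof}

\subsection{Combining the Steps}

The lemmas show that the workers hold each opinion in nearly the baseline proportion.

\begin{theorem}\label{th:prop}
Let $0<\varepsilon\le1/3$, and suppose that $\min(k,w)\ge8(c+2)\,\varepsilon^{-2}\ln(1/\varepsilon)\ln n$. From any initial configuration and for each $t\ge T$, with probability at least $1-n^{-c}$, after $t$ steps
\[
|P_X/w-\alpha|\le5\varepsilon\qquad\text{and}\qquad|P_Y/w-(1-\alpha)|\le5\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $d\ge1$ be the least integer with $2^d-1\ge(n/k)\ln(1/\varepsilon)$. Since $q=1-k/n$, we have $q^{2^d-1}\le\varepsilon$. By minimality, $2^d\le4(n/k)\ln(1/\varepsilon)$. As $kw/n\ge\min(k,w)/2$, it follows that
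\[
\varepsilon^2w/2^d\ge(c+2)\ln n .
\]
In particular $2^d\le n$, so $d\le s$.

Run three executions on the same schedule: the given one, one started from an independent sample of $\pi$, and one with all workers initially neutral. After $t$ steps:
\begin{itemize}
\item all three coincide, except with probability $2n^{-c-1}$, by Lemma~\ref{lem:couple};
\item the second has $1-r_d\le4\varepsilon$, except with probability $(d+1)n^{-c-2}$, by Observation~\ref{obs:rho} and Lemma~\ref{lem:detect} with $\theta=\delta=\varepsilon$;
\item the third has $|p_d-\alpha r_d|\le\varepsilon$, except with probability $2n^{-c-2}$, by Lemma~\ref{lem:compare}.
\end{itemize}
The hypothesis forces $n>100$, so these probabilities sum to at most $n^{-c}$. Finally, only a fraction $1-r_d$ of the workers lie above level $d$, so every configuration satisfies
\begin{equation}\label{eq:split}
\max\bigl\{|P_X/w-\alpha|,\ |P_Y/w-(1-\alpha)|\bigr\}\le|p_d-\alpha r_d|+(1-r_d).
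\end{equation}
On the three events above, the right side is at most $5\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Define $\varepsilon$ by $5\varepsilon=\frac{C_2}{C_2+1}-\frac{C_3}{C_3+1}$, so that $0<\varepsilon<1/10$, and let $C_1=8(c+2)\varepsilon^{-2}\ln(1/\varepsilon)$. Since $\alpha\ge\frac{C_2}{C_2+1}$, Theorem~\ref{th:prop} gives $P_X\ge\frac{C_3}{C_3+1}w$ with probability at least $1-n^{-c}$. In that case $P_Y\le w-P_X\le\frac{1}{C_3+1}w$.
\end{proof}

\section{Extension: Vanishing Gaps}\label{sec:ext}

It is remarked in~\cite[Section~3.2]{ATU21} that baseline counts $\Omega(\log^2n)$ allow a ratio as small as $1+O(1/\sqrt{\log n})$. To cover this regime as well, we remove the factor $\ln(1/\varepsilon)$ from Theorem~\ref{th:prop}.

\begin{theorem}\label{th:sharp}
Let $\varepsilon=\sqrt{(c+2)\,n\ln n/(kw)}$. From any initial configuration and for each $t\ge T$, with probability at least $1-n^{-c}$, after $t$ steps both $|P_X/w-\alpha|$ and $|P_Y/w-(1-\alpha)|$ are at most $43\varepsilon$.
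\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1/4$, which forces $n>100$. Take $\theta=\sqrt\varepsilon$, and choose $d\ge1$ with $n/(2k\theta)<2^d\le n/(k\theta)$. Then $k\varepsilon/n\le\theta_d\le2\varepsilon$, so $\theta_i\varepsilon w\ge(c+2)\ln n$ for all $i\le d$. In particular $2^d\le n$, so $d\le s$. Couple three executions as before. By Lemmas~\ref{lem:detect} and~\ref{lem:couple}, except with probability $2n^{-c-1}+(d+1)^2n^{-c-2}$, they coincide after $t$ steps and have $r_i\ge\rho_i-\varepsilon$ for all $i\le d$. On this event we bound $1-r_d$ and $V$.

First, $q^{2^{d-1}-1}\le e^{1-1/(4\theta)}\le4\theta$, so $1-\rho_{d-1}\le6\theta$ by Observation~\ref{obs:rho}. Hence $1-\rho_d\le2\theta_d+(1-\rho_{d-1})^2\le40\varepsilon$, and $1-r_d\le41\varepsilon$.

Second, by~\eqref{eq:kraft} and the Cauchy--Schwarz inequality, $W_\tau^2\le\frac12\sum_u2^{\ell(u)}$, where $u$ ranges over the workers counted by $W_\tau$. At most $w(1-r_i)$ workers have level $i+1$, so
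\[
\frac Vw\le\sum_{i=0}^{d-1}2^i(1-r_i)\le\sum_{i=0}^{d-1}2^i\bigl(q^{2^i-1}+3\theta\bigr)\le2\sum_{j\ge0}q^j+3\theta2^d\le\frac{5n}{k}.
\]

In the execution with a neutral start, $V$ is determined by the skeleton. By~\eqref{eq:hoeff}, the probability that both $V\le5wn/k$ and $|p_d-\alpha r_d|\ge2\varepsilon$ is at most $2n^{-c-2}$. The failure probabilities sum to at most $n^{-c}$, and~\eqref{eq:split} completes the proof.
\end{proof}

The error is thus $O(\sqrt{\log n/\min(k,w)})$, which is $O(1/\sqrt{\log n})$ when $k,w=\Omega(\log^2n)$. If $k\le n/2$, an additive gap $|X_0|-|Y_0|\ge K\sqrt{k\ln n}$, for a large enough $K=K(c)$, gives $P_X>P_Y$ with probability at least $1-n^{-c}$.

\section{Conclusion and Future Work}

The analysis of \alg{} splits into a statement about levels, for which a one-sided bound is enough, and a statement about opinions, which reduces to independent sampling. It would be interesting to find equally short proofs for the variants with fewer states, where a family can grow without its parent's level increasing, and for adversarial leaks, which may depend on the opinions.

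\end{document}
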